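# Limits to posterior concentration on the boundary under log-concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Poisson linear model with exposure time $T$ and a fixed number of pixels, the posterior distribution of an empty pixel contracts at rate $T^{-1}$ or $T^{-1/2}$. We determine how far these results can be improved, or extended to unlimited resolution, by log-concave priors that may depend arbitrarily on $T$.

In fixed dimension, consistency alone forces the posterior of the rescaled nonregular coordinates to dominate, asymptotically, a product of exponential laws. This efficiency bound is attained. For planar images and any detector system, $L^1$ accuracy $\varepsilon$ over a $\beta$-Hölder ball forces posterior activity of order at least $\min(\varepsilon,\varepsilon^{-2/\beta}/T)$ in an empty square.

For Radon data and Hölder images with an active rim, we consider the log-concave priors that recover both the image and its projections at the minimax rates. Their best possible boundary rates are exactly $T^{-(2\beta+1)/(2\beta+3)}$ at the blank image, and the square root of this in an enclosed cold region. One prior attains both.

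## 1. Introduction

A posterior distribution can concentrate faster on the boundary of the parameter space than in its interior. Bochkina and Green (2014) described this effect for finite-dimensional models. In their main application, emission tomography with exposure time $T$, an empty pixel has either a Gamma limit on the scale $T^{-1}$ or a tilted, truncated Gaussian limit on the scale $T^{-1/2}$.

They left two questions open. The first is how to formulate efficiency on the boundary, since a prior with a sufficiently strong pole at zero makes the Gamma limit as narrow as one wishes. The second is how the posterior behaves, and which prior is best, when the resolution is unlimited and the image belongs to a smoothness class.

Brunel (2026) has since proved boundary limit theorems in fixed dimension under log-concavity. Wang, Chen and Chewi (2026) obtained concentration and sampling guarantees in growing dimension for log-concave product priors, and Goncharov, Barat and Dautremer (2021) studied a bootstrap substitute for the tomographic posterior. Negative results are known for particular families of priors: Gaussian processes [Castillo (2008)], Laplace priors for sparse vectors [Castillo, Schmidt-Hieber and van der Vaart (2015)], and positively correlated truncated normals, whose marginals move away from zero as the dimension grows [Zhou et al. (2020)]. The last of these is the closest to our subject. We know of no boundary lower bound that covers every log-concave prior.

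This paper treats both questions for that class, with no restriction on dimension, dependence structure or tuning. The exponential limit of Bochkina and Green turns out to be an efficiency bound. Their rate $T^{-1}$ is incompatible with consistency at unlimited resolution, and their rate $T^{-1/2}$ is incompatible with minimax reconstruction from Radon data. For a class of tomographic images we find the exact rates that replace them.

Section 2 recalls the tomography problem and Section 3 specifies the model. The general lower bounds are in Section 4, and Section 5 examines their sharpness and scope. Section 6 gives the exact rates for the Radon transform. A discussion follows, and the proofs are collected in the Appendix.

## 2. Motivating example

### 2.1. Emission tomography

Let $\theta\in[0,\infty)^p$ be the vector of pixel activities and let $A$ be a nonnegative matrix with rows $A_i$. The photon counts are

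$$Y_i\sim\operatorname{Poisson}(TA_i\theta),\qquad\text{independently}.\tag{1}$$

Given the true image $\theta^\star$, call detector $i$ *dark* if $A_i\theta^\star=0$, and put

$$a_j=\sum_{i\ \mathrm{dark}}A_{ij},\qquad S_1=\{j:a_j>0\}.$$

The pixels in $S_1$ are empty, and are called nonregular. Suppose that $A$ has full column rank and that the prior is fixed, with a positive continuous density. Under the conditions of Bochkina and Green (2014, Corollary 1), the variables $Ta_j\theta_j$, $j\in S_1$, are asymptotically independent standard exponentials under the posterior. An empty pixel seen by no dark detector, such as one surrounded by active tissue, has posterior scale $T^{-1/2}$.

### 2.2. Prior distribution

Many imaging priors have density proportional to $e^{-\Psi}$ on the orthant, with $\Psi$ convex. Examples are flat, exponential, truncated Gaussian and total variation priors, and the log cosh field of Green (1990) used by Bochkina and Green.

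Take the flat prior, and suppose that the columns of $A$ sum to one. If no photon is recorded, the total activity has posterior law $\Gamma(p,T)$, so it is of order $p/T$. One might hope to remove the factor $p$ by suitable smoothing or shrinkage. We show that a log-concave prior can do so only by giving up resolution.

## 3. Model formulation

### 3.1. Likelihood

An image is a nonnegative element of $L^1(\mathcal X)$, where $\mathcal X$ is either $[0,1]^2$ or a finite set with counting measure. We write $\theta(B)=\int_B\theta$. Photons are recorded in a standard Borel space with a $\sigma$-finite measure $\lambda$.

**Assumption M.** The map $A:L^1(\mathcal X)\to L^1(\lambda)$ is linear, preserves nonnegativity and satisfies $\|Af\|_1\le\|f\|_1$. When the true image is $f$, the data $Y$ form a Poisson process with intensity $T\,Af\,d\lambda$.

This includes (1), after a rescaling of $A$ and $T$ that leaves $Ta_j$ unchanged. If $Y$ comes from $f$ and an independent process $\Delta$ comes from $g\ge0$, then $Y+\Delta$ comes from $f+g$.

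### 3.2. Bayesian formulation

The posterior distribution is

$$\pi(d\theta\mid Y)\propto e^{-T\int A\theta\,d\lambda}\prod_{y\in Y}A\theta(y)\,\pi(d\theta).$$

**Assumption P.** The prior $\pi$ is carried by the nonnegative elements of a finite-dimensional affine space $V\subset L^1(\mathcal X)$, and has a log-concave density on $V$. It may be improper, but the posterior is almost surely proper under every image considered.

Both $V$ and the density may depend on $T$, on $A$, and even on $\theta^\star$. We choose versions of $A\theta(y)$ that are affine in $\theta\in V$ and nonnegative for $\theta\ge0$. Sets of images are always intersected with the nonnegative part of $V$.

A measure $\mu$ with a log-concave density satisfies

$$\mu\big((1-s)K+sS\big)\ge\mu(K)^{1-s}\mu(S)^s,\qquad 0<s<1,\tag{2}$$

for compact $K$ and $S$ [Prékopa (1973)]. Log-concavity is preserved by restriction to a convex set, by multiplication by the likelihood and, for finite measures, by affine maps.

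## 4. Lower bounds on the boundary

### 4.1. Notation and assumptions

Write $\bar\pi_f(S)=\mathbb E_f\,\pi(S\mid Y)$ for the posterior averaged over data from $f$. Fix $\delta\in(0,1/8)$. A prior has *accuracy $\varepsilon$* on a class $\mathcal F$ if

$$\bar\pi_f(\|\theta-f\|_1>\varepsilon)\le\delta\qquad\text{for all }f\in\mathcal F.$$

A family of priors $(\pi_T)$ is *consistent at $f$* if the left side tends to zero as $T\to\infty$, for every $\varepsilon>0$.

For $\beta>0$, let $\|\cdot\|_\beta$ be the Hölder norm on $[0,1]^2$, defined using derivatives up to order $\lceil\beta\rceil-1$. Put $\mathcal H=\{f\ge0:\|f\|_\beta\le L\}$.

**Assumption B.** The image $\theta^\star$ vanishes on a closed square $B\subset[0,1]^2$, and $\|\theta^\star\|_\beta<L$.

For a probability measure $\mu$ on images and a finite collection $\Delta$ of photons, let $\mu^\Delta$ be the probability measure proportional to $\prod_{y\in\Delta}A\theta(y)\,\mu(d\theta)$. Any statement about $\mu^\Delta$ presupposes that its normalising constant is positive.

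### 4.2. The main result

Two lemmas limit the effect of additional photons. In both, $\mu$ is a log-concave probability measure on the nonnegative part of $V$, and $S$ is a Borel set.

**Lemma 1.** *If $\Delta$ consists of $n$ photons and $G_{n+1}\sim\Gamma(n+1,1)$, then*

$$\mu^\Delta(S)\le\mathbb P\{G_{n+1}>-\log\mu(S)\}.$$

*In particular, $\mu^\Delta(S)\ge1/2$ implies $\mu(S)\ge e^{-n-1}$.*

The bound does not involve the dimension. Its proof uses the classical comparison of increasing failure rate distributions with the exponential [Barlow and Proschan (1975)]. Photons arriving at detectors that are already well lit have a much smaller effect.

**Lemma 2.** *Let $\theta^\star$ and $g$ be any images, and let $\mu$ be carried by $\{\|\theta-\theta^\star\|_1\le\rho\}$. Let $\Delta$ be a Poisson process with intensity $TAg$. For $\gamma\ge0$ put $\mathcal Z=\{Ag>\gamma A\theta^\star\}$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le6T\gamma\rho$ such that*

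$$\mu^\Delta(S)\ge1/2\quad\Longrightarrow\quad-\log\mu(S)\le1+\Delta(\mathcal Z)+\xi .$$

**Theorem 1.** *Let Assumption B hold. There are $c,\varepsilon_0>0$, depending only on $\beta,L,\delta,B$ and $\theta^\star$, with the following property. Let $T>0$, let $A$ and $\pi$ satisfy Assumptions M and P, and let $\pi$ have accuracy $\varepsilon\le\varepsilon_0$ on $\mathcal H$.*

*(i) We have*

$$\bar\pi_{\theta^\star}\Big(\theta(B)\le c\min\{\varepsilon,\ \varepsilon^{-2/\beta}/T\}\Big)\le8\delta .$$

*(ii) If also $A1_B\le C_BA\theta^\star$, then, with $c$ depending on $C_B$ as well,*

$$\bar\pi_{\theta^\star}\Big(\theta(B)\le c\min\{\varepsilon,\ \varepsilon^{-1-2/\beta}/T\}\Big)\le8\delta .$$

The quantity $\varepsilon^{-2/\beta}$ is the order of the number of cells needed to describe a Hölder image to accuracy $\varepsilon$. In part (i), each such cell contributes activity of order $1/T$, however the prior couples the cells. The condition in part (ii) says that every detector that sees $B$ is lit.

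The fast rate is lost even if no uniformity is required.

**Corollary 1.** *Let Assumptions M and B hold, and let each $\pi_T$ satisfy Assumption P. Suppose that $(\pi_T)$ is consistent at $\theta^\star+g$ for every smooth $g\ge0$ supported in $B$. Then $\bar\pi_{T,\theta^\star}(T\theta(B)\le x)\to0$ for every $x<\infty$.*

### 4.3. Efficiency for nonregular parameters

In fixed dimension the same lemmas give the exact constants. Call $F\subset[0,\infty)^J$ a *lower set* if $x\in F$ and $0\le x'\le x$ coordinatewise imply $x'\in F$.

**Theorem 2.** *Consider model (1) with fixed $A$ and $\theta^\star$, and let $J\subseteq S_1$. Let each $\pi_T$ satisfy Assumption P. Suppose that $(\pi_T)$ is consistent at $\theta^\star+\tau e_j$ for all $j\in J$ and all sufficiently small $\tau\ge0$. Then, for every compact lower set $F$, under $\theta^\star$,*

$$\pi_T\big((Ta_j\theta_j)_{j\in J}\in F\mid Y\big)\le\int_F e^{-\sum_jx_j}\,dx+o_P(1).$$

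Thus, for fixed weights $w_j>0$, an upper credible limit for $T\sum_{j\in J}w_j\theta_j$ is asymptotically at least the corresponding quantile of $\sum_jw_jE_j/a_j$, where the $E_j$ are independent standard exponentials. By the result recalled in Section 2.1, the log cosh prior attains the bound when $A$ has full column rank. It is therefore efficient for the nonregular parameters among all consistent families of log-concave priors.

### 4.4. Nonasymptotic lower bound

Theorem 1 and Corollary 1 follow from an inequality that applies to any finite set of alternatives.

**Proposition 1.** *Let Assumptions M and P hold. Let $g_1,\dots,g_m$, $m\ge2$, be images with*

$$\|g_k\|_1\le D\varepsilon,\qquad\int_B|g_k-g_l|\ge4\varepsilon\quad(k\ne l).$$

*Suppose that $\pi$ has accuracy $\varepsilon$ on $\{\theta^\star,\theta^\star+g_1,\dots,\theta^\star+g_m\}$. For any $\gamma\ge0$, put*

$$Q=1+6(D+1)T\gamma\varepsilon+T\max_k\int_{\{Ag_k>\gamma A\theta^\star\}}Ag_k\,d\lambda,\qquad s=\min\Big\{\frac12,\frac{\delta\log m}{2Q}\Big\}.$$

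*Then $\bar\pi_{\theta^\star}(\theta(B)\le s\varepsilon)\le7\delta+2m^{-1/2}$.*

The idea is as follows. To recognise $g_k$ once its photons arrive, the posterior at $\theta^\star$ must already give a neighbourhood of $\theta^\star+g_k$ mass at least $e^{-Q/\delta}$. Inequality (2) moves this mass towards $\theta^\star$ and magnifies it. If $\theta(B)$ were very small, the $m$ resulting sets would be disjoint and their total mass would exceed one.

## 5. Examples

**Example 1 (One pixel).** Let $Y\sim\operatorname{Poisson}(T\theta)$, with prior density $\theta^{\alpha-1}e^{-b_T\theta}$ and $b_T\ge0$. The posterior is $\Gamma(Y+\alpha,T+b_T)$, so consistency at positive values of $\theta$ requires $b_T=o(T)$. The case $\alpha=1$ gives equality in Theorem 2, and in Lemma 1 for upper half-lines. The case $\alpha<1$ is consistent and beats the bound. Hence log-concavity cannot be omitted from Theorem 2.

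**Example 2 (Direct imaging).** Let $A$ be the identity, let $\beta\le1$, and use the flat prior on nonnegative histograms with $p=h^{-2}$ square cells. Given the cell counts $Y_j$, the cell activities are independent $\Gamma(Y_j+1,T)$ variables. If $Y_j$ has mean $\nu_j$, the mean squared error of a posterior draw of that activity is $2(\nu_j+1)/T^2$. Therefore, for $f\in\mathcal H$,

$$\int\|\theta-f\|_1\,d\bar\pi_f\le Ch^\beta+T^{-1}\sqrt{2p(TL+p)}.$$

Taking $h$ to be a small multiple of $\varepsilon^{1/\beta}$ gives accuracy $\varepsilon$ whenever $C'T^{-\beta/(2\beta+2)}\le\varepsilon\le1$. If $\theta^\star$ vanishes near $B$ and $h$ is small, then $T\theta(B)$ is stochastically at most $\Gamma(p,1)$. So Theorem 1(i) is sharp for all small $\varepsilon$ in this range, at every such image.

**Example 3 (An atom at zero).** Suppose that $\int Af\,d\lambda=\int f$, and add to $\pi$ a large atom at the blank image. The posterior changes only when no photon is recorded. Accuracy $\varepsilon$ is therefore retained, with $\delta+e^{-T\varepsilon}$ in place of $\delta$. At $\theta^\star=0$, however, the posterior probability that $\theta(B)=0$ can be made arbitrarily close to one. Thus Theorem 1(i) does not extend to mixtures of two log-concave priors.

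## 6. Optimal boundary rates for emission tomography

### 6.1. The model and the class of images

Parametrise lines $y$ by an offset and an angle in $[0,\pi)$. Let $\lambda$ be Lebesgue measure in the offset times the uniform distribution in the angle. Take $A$ to be the Radon transform, $Rf(y)=\int_yf$, so that $\int Rf\,d\lambda=\int f$. With $w=R1$ denoting the chord length in the unit square, put

$$Mf=\frac{Rf}{w},\qquad\|f\|_R^2=\int(Mf)^2\,w\,d\lambda .$$

Thus $Mf$ is the mean of $f$ along a chord, and $\|\cdot\|_R$ measures error in the projections. Since $w\,d\lambda$ is a probability measure, $|\int f|\le\|f\|_R\le\|f\|_\infty$.

Call $[0,1]^2\setminus[1/4,3/4]^2$ the *rim*. For a fixed $\kappa\ge2$, define

$$\mathcal F=\{f\in\mathcal H:\ \sup f\le\kappa\inf\nolimits_{\mathrm{rim}}f\}.$$

This class contains boundary points of both types. At the blank image every detector is dark. Any other member lights every line through the square, and may have cold regions inside the rim.

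Put

$$\varepsilon_T=T^{-\beta/(2\beta+3)},\qquad\zeta_T=T^{-(2\beta+1)/(4\beta+6)}.$$

These are the minimax rates over $\mathcal F$ in $\|\cdot\|_1$ and $\|\cdot\|_R$, respectively. Rates of this form go back to Johnstone and Silverman (1990), and we verify them for $\mathcal F$ in the Appendix. Call $(\pi_T)$ *rate-optimal* if, for some $C_0$ and all large $T$,

$$\sup_{f\in\mathcal F}\bar\pi_{T,f}\big(\|\theta-f\|_1>C_0\varepsilon_T\ \text{ or }\ \|\theta-f\|_R>C_0\zeta_T\big)\le\delta .\tag{3}$$

### 6.2. The exact rates

Take a square grid of side $h\asymp T^{-1/(2\beta+3)}$, with $1/h$ a multiple of four. Let $V_h$ consist of the functions that are polynomials of degree less than $\beta$ on each cell. Choose $c_\beta\ge1$ so that any such polynomial that is nonnegative on a cell is bounded there by $c_\beta$ times its average. Define the convex cone

$$\mathcal C_h=\{\theta\in V_h:\ \theta\ge0,\ \sup\theta\le c_\beta\kappa\inf\nolimits_{\mathrm{rim}}\theta\}.$$

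**Theorem 3.** *Let $\theta^\star\in\mathcal F$ satisfy Assumption B, and put*

$$r_T=\begin{cases}\zeta_T^2,&\theta^\star=0,\\ \zeta_T,&\theta^\star\ne0.\end{cases}$$

*(i) For every rate-optimal family of priors satisfying Assumption P, there is $c>0$ such that $\bar\pi_{T,\theta^\star}(\theta(B)\le cr_T)\le8\delta$ for all large $T$.*

*(ii) The flat priors on $\mathcal C_h$ satisfy Assumption P and are rate-optimal. If $\theta^\star$ vanishes in a neighbourhood of $B$, they give $\bar\pi_{T,\theta^\star}(\theta(B)>Cr_T)\le\delta$ for some $C$ and all large $T$.*

The lower bound allows the prior to be designed for $\theta^\star$ and $B$, whereas the prior attaining it uses neither. For Lipschitz images, the fixed-dimensional rates $T^{-1}$ and $T^{-1/2}$ become $T^{-3/5}$ and $T^{-3/10}$.

**Remark 1.** Suppose that only the $L^1$ requirement in (3) is imposed. The bound at the blank image is unchanged. For $\theta^\star\ne0$, the proof of Theorem 1(ii) uses only images in $\mathcal F$ and gives the lower bound $T^{-(\beta+1)/(2\beta+3)}$. This is still polynomially larger than $T^{-1/2}$.

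The bound for enclosed regions needs a further tool. Prior mass conditions are normally used as sufficient conditions for contraction [Ghosal, Ghosh and van der Vaart (2000)]. For log-concave priors, a condition of this kind is also necessary. Write $N(f,\rho)=\{\theta:\|\theta-f\|_R\le\rho\}$.

**Lemma 3.** *Let $\pi$ satisfy Assumption P, and suppose that $Mf\ge a>0$ and $T\rho^2\ge1$. If $S\subset N(f,\rho)$ and $\bar\pi_f(S)\ge q>0$, then*

$$\pi(S)\ge e^{-CT\rho^2}\,\pi(N(f,\rho)),$$

*where $C$ depends only on $a$ and $q$.*

No lower bound on the intensities $R\theta$ in the support of the prior is required. Lemma 1 deals with the detectors where they are small.

## 7. Discussion

The unlimited gain in precision observed by Bochkina and Green depends on leaving the log-concave class. Within that class, their exponential limit is the best that consistency permits. At unlimited resolution, the posterior activity of an empty region is tied to the amount of detail that the prior can recover.

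The bounds concern the posterior distribution, and hence its means and quantiles. They do not constrain the posterior mode, which can vanish on $B$. Nor do they cover hierarchical priors in general, as Example 3 shows.

Two questions of sharpness remain. Theorem 1(i) applies to the empty space around a nonblank object, but there we have matched it only for direct imaging; for Radon data the match is at the blank image. We also do not know whether the smaller lower bound in Remark 1 can be attained by giving up accuracy for the projections.

## Appendix: Proofs

The constants $c$ and $C$ may change from line to line.

### A.1. Proofs of the general lower bounds

**Proof of Lemma 1.** The case $n=0$ is an equality, so let $n\ge1$. The geometric mean

$$G(\theta)=\prod_{y\in\Delta}A\theta(y)^{1/n}$$

is concave and nonnegative. By (2), $H(t)=-\log\mu(G\ge t)$ is convex and nondecreasing on $[0,\infty)$, with $H(0)=0$. Hence $\varphi(x)=\sup\{t\ge0:H(t)\le x\}$ is nonnegative, nondecreasing and concave. In particular, $\varphi(x)/x$ is nonincreasing.

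If $E$ is standard exponential, then $\varphi(E)$ has the law of $G$ under $\mu$. Put $x=-\log\mu(S)$. The integral of $G^n$ over a set of measure $e^{-x}$ is at most its integral over the top $e^{-x}$ fraction of its distribution, so

$$\mu^\Delta(S)\le\frac{\int_x^\infty(\varphi(u)/u)^n\,u^ne^{-u}\,du}{\int_0^\infty(\varphi(u)/u)^n\,u^ne^{-u}\,du}\le\mathbb P(G_{n+1}>x).$$

The second inequality holds because a nonincreasing weight makes a distribution stochastically smaller. The last assertion of the lemma follows since the median of $G_{n+1}$ is below $n+1$ [Chen and Rubin (1986)]. ∎

**Proof of Lemma 2.** Put $v=\int_{\mathcal Z^c}Ag\,d\lambda$. If $v=0$, apply Lemma 1 and take $\xi=0$. Otherwise, list the points of $\Delta$ outside $\mathcal Z$ in random order as $y_1,\dots,y_n$. Then $\mathbb En=Tv$. Given $n$, these points are independent, with density

$$Ag\,1_{\mathcal Z^c}/v\le\gamma A\theta^\star/v .$$

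Starting from $\mu_0=\mu$, we define measures $\mu_k$ successively. Let $\bar\theta$ be the mean of $\mu_{k-1}$, and let $\bar\theta_S$ be its conditional mean on $S$, with $\bar\theta_S=\bar\theta$ if $\mu_{k-1}(S)=0$. Put

$$\xi_k=\frac{2|A(\bar\theta-\theta^\star)(y_k)|+2|A(\bar\theta_S-\bar\theta)(y_k)|}{A\theta^\star(y_k)}.$$

Both means are within $\rho$ of $\theta^\star$ in $L^1$, so

$$\mathbb E(\xi_k\mid n,y_1,\dots,y_{k-1})\le6\gamma\rho/v .$$

Thus $\xi=\sum_k\xi_k$ has mean at most $6T\gamma\rho$.

If $A\bar\theta(y_k)<A\theta^\star(y_k)/2$, set $y_k$ aside and put $\mu_k=\mu_{k-1}$. In this case $\xi_k\ge1$. Otherwise put $\mu_k=\mu_{k-1}^{\{y_k\}}$, which gives

$$\mu_k(S)=\mu_{k-1}(S)\frac{A\bar\theta_S(y_k)}{A\bar\theta(y_k)}\le e^{\xi_k}\mu_{k-1}(S).\tag{4}$$

The measure $\mu_n$ is log-concave. We obtain $\mu^\Delta$ from it by adding the photons in $\mathcal Z$ and the $n'$ photons that were set aside. If $\mu^\Delta(S)\ge1/2$, Lemma 1 therefore gives

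$$-\log\mu_n(S)\le1+\Delta(\mathcal Z)+n'.$$

Bound $n'$ by the sum of $\xi_k$ over the photons set aside, and use (4) for the others. ∎

**Proof of Proposition 1.** Define

$$N=\{\|\theta-\theta^\star\|_1\le(D+1)\varepsilon\},\qquad S_k=\{\|\theta-\theta^\star-g_k\|_1\le\varepsilon\}\subset N,$$

and $K=N\cap\{\theta(B)\le s\varepsilon\}$. Let $Y$ come from $\theta^\star$, and let $\mu$ be $\pi(\cdot\mid Y)$ conditioned on $N$, when this is defined. Let $\Delta_k$ come from $g_k$, independently of $Y$.

By accuracy, $\pi(S_k\mid Y+\Delta_k)\ge1/2$ with probability at least $1-2\delta$. On that event $\mu$ is defined and $\mu^{\Delta_k}(S_k)\ge1/2$. Apply Lemma 2 conditionally on $Y$, followed by Markov's inequality. With probability at least $1-3\delta$, $\mu$ is defined and

$$\mu(S_k)\ge e^{-Q/\delta}.\tag{5}$$

By Markov's inequality again, (5) holds for at least $m/2$ indices with probability at least $1-6\delta$.

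The sets $(1-s)K+sS_k$ are disjoint. Indeed, in $L^1(B)$ the sets $sS_k$ are at least $2s\varepsilon$ apart, while $(1-s)K$ has diameter less than $2s\varepsilon$. On the event just described, (2) now gives

$$1\ge\frac m2\,\mu(K)^{1-s}e^{-sQ/\delta}\ge\frac{\sqrt m}{2}\,\mu(K).$$

Finally, $\pi(K\mid Y)\le\mu(K)$ and $\bar\pi_{\theta^\star}(N^c)\le\delta$. ∎

**Proof of Theorem 1 and Corollary 1.** Let $b$ be the side of $B$. Fix a smooth $\psi$ with compact support in $(0,1)^2$, $0\le\psi\le1$ and $\int\psi=1/2$. Divide $B$ into $k^2\ge9$ equal squares, and let $\psi_j$ be the copy of $\psi$ on the $j$th square.

The Varshamov–Gilbert bound [Tsybakov (2009), Lemma 2.9] provides $m\ge2^{k^2/8}$ vectors $\omega\in\{0,1\}^{k^2}$ at mutual Hamming distances at least $k^2/8$. Put

$$g_\omega=\eta\sum_j\omega_j\psi_j,\qquad\eta=64\varepsilon/b^2.\tag{6}$$

These functions satisfy the norm and separation conditions of Proposition 1 with $D=128/b^2$, and so do the functions $\eta+g_\omega$. Also $\|g_\omega\|_\beta\le C\varepsilon k^\beta$. Taking $k=\lfloor c\varepsilon^{-1/\beta}\rfloor$ with $c$ small puts every $\theta^\star+g_\omega$ in $\mathcal H$. For small $\varepsilon$ we have $\log m\ge c\varepsilon^{-2/\beta}$ and $2m^{-1/2}\le\delta$.

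For (i), take $\gamma=0$, so that $Q\le1+DT\varepsilon$. For (ii), take $\gamma=C_B\eta$. Then $Ag_\omega\le\gamma A\theta^\star$, so $Q\le1+CT\varepsilon^2$. Proposition 1 gives both assertions.

For the corollary, keep $\delta$, $\varepsilon$ and $k$ fixed, and take $\gamma=0$. Consistency gives the required accuracy on this finite family for large $T$, and

$$Ts\varepsilon\to\delta\log m/(2D).$$

This limit exceeds $x$ if $k$ is large. The upper limit of the probability in the corollary is then at most $7\delta+2m^{-1/2}$. Let $k\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 2.** Rescale so that Assumption M holds, which gives $a_j\le1$. Let $\nu_T$ be the posterior law of $X=(Ta_j\theta_j)_{j\in J}$ under data from $\theta^\star$. It is log-concave. Write $O_\eta$ for the closed $\ell^1$ ball of radius $\eta$ about zero in $\mathbb R^J$.

*Step 1: a tail bound.* Fix $j\in J$, $\eta\in(0,1)$ and a small $\tau>0$. Put

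$$g=\tau e_j/a_j,\qquad S=\{\|\theta-\theta^\star-g\|_1\le\eta\tau\},\qquad\rho=\tau(1+1/a_j).$$

Apply Lemma 2 to the posterior conditioned on $\{\|\theta-\theta^\star\|_1\le\rho\}$. Take $\gamma=C\tau$, with $C$ large enough that $\mathcal Z$ contains only dark detectors. Then $\Delta(\mathcal Z)$ is Poisson with mean $T\tau$, and $\mathbb E\xi\le CT\tau^2$.

Consistency at $\theta^\star$ shows that the conditioning event has posterior probability tending to one. Consistency at $\theta^\star+g$ supplies the premise of Lemma 2. Hence, with probability at least $1-C\tau/\eta-o(1)$,

$$\nu_T\big(T\tau(e_j+O_\eta)\big)\ge\pi_T(S\mid Y)\ge e^{-(1+3\eta)T\tau}.$$

*Step 2: a translation inequality.* Fix $t>0$ and a compact $K\subset\mathbb R^J$. On the event in Step 1, (2) with $s=t/(T\tau)$ gives

$$\nu_T\big((1-s)K+te_j+O_{t\eta}\big)\ge e^{-(1+3\eta)t}\,\nu_T(K).$$

Here $s\to0$, and we may choose first $\eta$ and then $\tau$ arbitrarily small. It follows that, for every $\eta'>0$, with probability tending to one,

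$$\nu_T(K+te_j+O_{\eta'})\ge e^{-t-\eta'}\nu_T(K).\tag{7}$$

*Step 3: passage to the limit.* Suppose that the theorem fails. A diagonal argument then gives $c>0$, times $T_n\to\infty$ and realisations $\nu_n$ of $\nu_{T_n}$ with two properties. First,

$$\nu_n(F)\ge\int_Fe^{-\sum_jx_j}dx+c .$$

Second, (7) holds eventually for each $j$, each rational $t$ and $\eta'$, and each finite union $K$ of closed rational boxes.

Pass to a vague limit $\nu$, which has mass at most one. Since $F$ is compact, $\nu(F)$ obeys the same lower bound. Now enclose any compact $K$ in the interior of a finite union of rational boxes contained in $K+O_{\eta'}$. The portmanteau inequalities give

$$\nu(K+te_j+O_{2\eta'})\ge e^{-t-\eta'}\nu(K).$$

Letting $\eta'\downarrow0$ gives $\nu(K+te_j)\ge e^{-t}\nu(K)$, which extends to Borel sets by regularity.

Normalise $\nu$ to have mass one, which can only increase $\nu(F)$. Take $K=\{x_j\ge0,\ x_{-j}\in K'\}$ for arbitrary Borel $K'$. This shows that the conditional law of $x_j$, given all other coordinates, stochastically dominates the standard exponential. By averaging, the same holds given only the preceding coordinates. Successive quantile coupling therefore produces $x\sim\nu$ and independent standard exponentials $E_j\le x_j$. Since $F$ is a lower set, $\nu(F)\le\mathbb P(E\in F)$, a contradiction. ∎

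### A.2. Proofs for the Radon transform

We use two auxiliary results, Lemmas 4 and 5, which are proved in Section A.3.

At least a third of every chord lies in the rim. Consequently, on $\mathcal F$ and on $\mathcal C_h$,

$$M\theta(y)\asymp\int\theta\asymp\sup\theta,\tag{8}$$

with constants depending only on $\beta$ and $\kappa$.

**Proof of Lemma 3.** The set $N=N(f,\rho)$ is convex and compact, and has positive finite prior mass. Let $\mu$ be $\pi$ conditioned on $N$. Put

$$U_y(\theta)=\frac{M\theta(y)}{Mf(y)},\qquad\bar U_y=\int U_y\,d\mu,\qquad dP=Rf\,d\lambda,\qquad\chi=\rho^2/a .$$

On $N$ we have $\int(U_y-1)^2dP\le\chi$. For $\mathcal Z=\{y:\bar U_y<1/2\}$, the Jensen and Cauchy–Schwarz inequalities give

$$P(\mathcal Z)\le4\chi,\qquad\int_{\mathcal Z}U_y(\theta)\,dP\le6\chi\quad(\theta\in N).\tag{9}$$

The likelihood ratio from the remaining detectors is

$$\Lambda(\theta)=\exp\Big\{-T\int_{\mathcal Z^c}(U_y-1)\,dP\Big\}\prod_{y\in Y\setminus\mathcal Z}U_y,$$

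and $\mathbb E_f\Lambda(\theta)=1$. By Jensen's inequality,

$$\log\int\Lambda\,d\mu\ge\int_{\mathcal Z^c}(\bar U_y-1)\,d(Y-TP)-\sum_{y\in Y\setminus\mathcal Z}\int(U_y-1-\log U_y)\,d\mu .$$

The first term is centred, with variance at most $T\chi$. The sum is nonnegative, and by Lemma 4 its mean is at most $CT\chi$. For a suitable $C=C(a,q)$, the following inequalities therefore hold together with probability at least $1-q/4$:

$$\int\Lambda\,d\mu\ge e^{-CT\rho^2},\qquad\int_S\Lambda\,d\mu\le C\mu(S),\qquad n:=Y(\mathcal Z)\le CT\rho^2 .$$

Also $\pi(S\mid Y)\ge q/2$ with probability at least $q/2$. Fix data for which all four inequalities hold.

The probability measure

$$\mu'\propto\Lambda\exp\Big(-T\int_{\mathcal Z}U_y\,dP\Big)\,\mu$$

is log-concave. By (9) and the bounds above, $\mu'(S)\le e^{CT\rho^2}\mu(S)$. Adding the $n$ photons in $\mathcal Z$ turns $\mu'$ into the posterior conditioned on $N$. Lemma 1 and Markov's inequality then give $-\log\mu'(S)\le2(n+1)/q$. The two bounds on $\mu'(S)$ prove the lemma. ∎

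**Proof of Theorem 3(i).** Put $\varepsilon=C_0\varepsilon_T$, $\zeta=C_0\zeta_T$ and $d=T\zeta_T^2=\varepsilon_T^{-2/\beta}$. Use the functions (6), for which $\log m\ge cd$.

If $\theta^\star=0$, the images $\eta+g_\omega$ belong to $\mathcal F$. Proposition 1 with $\gamma=0$ gives a lower bound of order $d/T=\zeta_T^2$.

Now let $\theta^\star\ne0$. For large $T$, all the images $\theta^\star+tg_\omega$ with $0\le t\le1$ belong to $\mathcal F$. By (8), their chord means are bounded below by a fixed positive constant. Write

$$S(f)=\{\|\theta-f\|_1\le\varepsilon\}\cap N(f,\zeta),\qquad S_\omega=S(\theta^\star+g_\omega).$$

*Step 1: prior mass near the alternatives.* Let $n=\lceil\eta/\zeta\rceil\asymp\varepsilon/\zeta$ and $f_i=\theta^\star+(i/n)g_\omega$. Since $\|g_\omega\|_R\le\eta$, we have $S(f_{i-1})\subset N(f_i,2\zeta)$. By (3) and Lemma 3,

$$\pi_T(S(f_i))\ge e^{-Cd}\,\pi_T(S(f_{i-1})).$$

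Iterating gives

$$\pi_T(S_\omega)\ge e^{-Cnd}\,\pi_T(S(\theta^\star)).\tag{10}$$

*Step 2: prior mass near the boundary.* Put $\vartheta=1/(4D+4)$. For an integer $\ell$ to be chosen, define

$$s_j=\vartheta^j/n\quad(1\le j\le\ell),\qquad s=\sum_js_j<1/n,\qquad r=\varepsilon s_\ell/3 .$$

Suppose that $\bar\pi_{T,\theta^\star}(\theta(B)\le r)\ge2\delta$. Then $K=S(\theta^\star)\cap\{\theta(B)\le r\}$ has $\bar\pi_{T,\theta^\star}(K)\ge\delta$. Lemma 3 gives

$$\pi_T(K)\ge e^{-Cd}\,\pi_T(N(\theta^\star,2\zeta))>0.\tag{11}$$

*Step 3: a packing on several scales.* For each of the $m^\ell$ sequences $\boldsymbol\omega=(\omega^1,\dots,\omega^\ell)$, put

$$K_{\boldsymbol\omega}=(1-s)K+\sum_{j=1}^\ell s_jS_{\omega^j}.$$

Since $s\eta\le\zeta$, these sets lie in $N(\theta^\star,2\zeta)$. By (2), (10) and $sn\le1$, each has prior mass at least $e^{-Cd}\pi_T(K)$.

The sets are also disjoint. Every member of every $S_\omega$ has $L^1(B)$ norm at most $(D+1)\varepsilon$. If two sequences first differ at index $j$, the $L^1(B)$ distance between the corresponding sets is therefore at least

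$$2\varepsilon s_j-2(D+1)\varepsilon\sum_{i>j}s_i-2r\ \ge\ \varepsilon s_j-2r\ >\ 0 .$$

Adding their masses and using (11) gives $\ell\log m\le Cd$, where $C$ does not depend on $\ell$ or $T$. Since $\log m\ge cd$, this is false for a sufficiently large fixed $\ell$. For that $\ell$ we conclude that $\bar\pi_{T,\theta^\star}(\theta(B)\le r)<2\delta$, and

$$r=\varepsilon\vartheta^\ell/(3n)\ge c\zeta_T .\qquad∎$$

**Proof of Theorem 3(ii).** The cone $\mathcal C_h$ has nonempty interior in $V_h$, whose dimension is $p\asymp h^{-2}\asymp T\zeta_T^2$. The posterior density on the cone is proportional to $e^{-W}$, where

$$W(\theta)=T\int\theta-\sum_{y\in Y}\log M\theta(y)$$

is convex. In polar coordinates we see that the posterior is proper and that

$$T\int\theta\ \Big|\ Y\ \sim\ \Gamma(|Y|+p,1),\tag{12}$$

where $|Y|$ is the number of photons. This proves the bound on $\theta(B)$ at the blank image.

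*Step 1: approximation within the cone.* Let $f\in\mathcal F$. For a cell $I$, put $a_I=\inf_{\mathrm{rim}}f$ if $I$ lies in the rim, and $a_I=0$ otherwise. Taylor's theorem gives a polynomial $q$ of degree less than $\beta$ with

$$f-a_I<q\le f-a_I+Ch^\beta\quad\text{on }I .$$

Set $f_h=a_I+tq$ on $I$, where $t=\int_I(f-a_I)\big/\int_Iq\in[0,1]$. Then $f_h$ and $f$ have the same integral on each cell.

The definition of $c_\beta$ gives $(1-t)\sup_Iq\le Ch^\beta$ and $\sup f_h\le c_\beta\sup f$. Moreover, $\inf_{\mathrm{rim}}f_h\ge\inf_{\mathrm{rim}}f$. Hence $f_h\in\mathcal C_h$ and, by Lemma 5(ii),

$$\|f_h-f\|_\infty\le C\varepsilon_T,\qquad\|f_h-f\|_R\le C\zeta_T .\tag{13}$$

*Step 2: contraction.* Put $u=\int f\le L$ and $\rho=H\zeta_T$, where the constant $H$ will be large.

If $u\le2\rho$, then (12) shows that $\int\theta$ has mean $u+p/T=O(\zeta_T)$ under $\bar\pi_{T,f}$. By (8), the same order bounds the mean of $\|\theta-f\|_\infty$. Markov's inequality gives (3) for these $f$.

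Suppose that $u>2\rho$, and let $N=\mathcal C_h\cap N(f_h,\rho)$. On $N$ we have $|\int\theta-u|\le u/2$, so $M\theta\asymp Mf\asymp u$. Therefore

$$\mathcal K(\theta):=\int\Big(M\theta-Mf-Mf\log\frac{M\theta}{Mf}\Big)w\,d\lambda\asymp\frac{\|\theta-f\|_R^2}{u}.$$

We can write

$$W(\theta)-W(f_h)=T\{\mathcal K(\theta)-\mathcal K(f_h)\}-\mathbb G(\theta),$$

where

$$\mathbb G(\theta)=\int\log\frac{M\theta}{Mf_h}\,(dY-T\,Rf\,d\lambda).$$

Symmetrise $\mathbb G$ with an independent copy $Y'$ of $Y$. The logarithm is $(C/u)$-Lipschitz on the relevant range. The contraction inequality [Ledoux and Talagrand (1991), Theorem 4.12] gives, with independent random signs $\sigma_y$,

$$\mathbb E\sup_N|\mathbb G|\le\frac Cu\,\mathbb E\sup_{g\in V_h,\ \|g\|_R\le\rho}\Big|\sum_{y\in Y+Y'}\sigma_yMg(y)\Big|\le\frac{C\rho}{u}\sqrt{pTu}\le\frac{CHp}{u}.$$

The second inequality follows by expanding $g$ in a basis that is orthonormal for $\|\cdot\|_R$.

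Now use (13) and Markov's inequality, and take $H$ large. With probability at least $1-\delta/2$, every $\theta\in\mathcal C_h$ with $\|\theta-f_h\|_R=\rho$ satisfies

$$W(\theta)-W(f_h)\ge\frac pu\Big(cH^2-C-\frac{CH}{\delta}\Big)\ge\frac{2p}{\delta}.$$

By convexity, the bound $2p/\delta$ then holds throughout $\mathcal C_h\setminus N$.

Under a log-concave density proportional to $e^{-W}$ in dimension $p$, the mean of $W-\inf W$ is at most $p$ [Bobkov and Madiman (2011)]. Hence $\pi_T(N^c\mid Y)\le\delta/2$ on the event above, and so $\bar\pi_{T,f}(N^c)\le\delta$.

On $N$, Lemma 5(i) and (13) give

$$\|\theta-f\|_R\le C\zeta_T,\qquad\|\theta-f\|_1\le Ch^{-1/2}\rho+C\varepsilon_T\le C\varepsilon_T .$$

This completes the proof of (3).

*Step 3: the cold region.* Let $\theta^\star\ne0$ vanish near $B$. Choose a smooth, compactly supported $\phi\ge1_B$ with $\phi\theta^\star=0$. By Lemma 5(iii),

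$$\theta(B)\le\int\phi\,(\theta-\theta^\star)\le C\|\theta-\theta^\star\|_R .$$

The result follows from (3). ∎

### A.3. Auxiliary results

**Lemma 4.** *If $U\ge0$ has a log-concave law and $\mathbb EU\ge1/2$, then $\mathbb E(U-1-\log U)\le C\,\mathbb E(U-1)^2$ for an absolute constant $C$.*

**Proof.** On $\{U\ge1/4\}$ the inequality holds pointwise. This also covers constant $U$. Otherwise, let $\sigma^2>0$ be the variance of $U$. Its density is at most

$$C\sigma^{-1}e^{-c|x-\mathbb EU|/\sigma},$$

with absolute constants [Kim and Samworth (2016), Theorem 2]. On $[0,1/4]$ this is at most $C\sigma^2\le C\,\mathbb E(U-1)^2$. It remains to note that $|\log x|$ is integrable on that interval. ∎

**Lemma 5.** *The following bounds hold with constants independent of $h$.*

*(i) Suppose that the restriction of $g$ to each cell, rescaled to the unit square, belongs to a fixed finite-dimensional space of $C^1$ functions. Then $\|g\|_2\le Ch^{-1/2}\|g\|_R$.*

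*(ii) If $g$ is bounded and integrates to zero on every cell, then $\|g\|_R\le Ch^{1/2}\|g\|_\infty$.*

*(iii) If $\phi$ is smooth with compact support and $g$ is bounded, then $|\int\phi g|\le C_\phi\|g\|_R$.*

**Proof.** Extend $g$ by zero outside the unit square. The Fourier slice theorem [Natterer (1986)] and the bound $w\le\sqrt2$ give

$$c_0\int\frac{|\hat g(z)|^2}{|z|}\,dz=\int(Rg)^2\,d\lambda\le\sqrt2\,\|g\|_R^2,\tag{14}$$

for an absolute constant $c_0>0$. Part (iii) follows by the Cauchy–Schwarz inequality.

For (i), scaling and equivalence of norms on each cell give

$$\|g(\cdot+t)-g\|_2^2\le C(|t|/h)\|g\|_2^2,\qquad|t|\le h .$$

Average over the disc $|t|\le ch$, with $c$ small, and apply Plancherel's identity. The average of $|e^{it\cdot z}-1|^2$ is at least one when $|z|\ge C/h$. Hence at least half of $\int|\hat g|^2$ comes from $|z|\le C/h$, and (14) proves (i).

For (ii), the Poincaré inequality on each cell gives $|\int g\phi|\le Ch\|g\|_2\|\nabla\phi\|_2$ for smooth $\phi$. By duality,

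$$\int|\hat g|^2|z|^{-2}dz\le Ch^2\|g\|_2^2 .$$

The Cauchy–Schwarz inequality and (14) then give

$$\int(Rg)^2\,d\lambda\le Ch\|g\|_2^2 .\tag{15}$$

This bounds the contribution to $\|g\|_R^2$ of the chords with $w>1/2$.

A chord with $t/2<w\le t$, where $h\le t\le1/2$, lies within distance $t$ of a corner. The cells met by such chords have total area $O(t^2)$. Applying (15) to the restriction of $g$ to those cells bounds their contribution by $Cht\|g\|_\infty^2$. Summing over dyadic $t$ gives $Ch\|g\|_\infty^2$. Finally, the chords with $w\le h$ contribute at most $Ch\|g\|_\infty^2$, directly from the definition of the norm. ∎

**Verification of the minimax rates.** Theorem 3(ii) shows that a posterior draw attains $\varepsilon_T$ and $\zeta_T$. For the converse, take $h$ as in Section 6.2. Place a copy $\psi_j$ of a fixed nonzero smooth bump with integral zero inside each cell, and consider

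$$f_\omega=L/2+c_1h^\beta\sum_j\omega_j\psi_j,$$

with $\omega$ in a Varshamov–Gilbert set. For small $c_1$ these images belong to $\mathcal F$. They are separated by order $h^\beta$ in $L^1$ and, by Lemma 5(i), by order $h^{\beta+1/2}$ in $\|\cdot\|_R$. By Lemma 5(ii), the Kullback–Leibler divergences between the laws of the data are at most

$$Cc_1^2Th^{2\beta+1}\le Cc_1^2h^{-2}.$$

The logarithm of the number of images is of order $h^{-2}$. For small $c_1$, Fano's inequality shows that no estimator, randomised or not, improves on either rate. ∎
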